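# A direct proof of the D-gap error bound for a class of stochastic vector variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong–Tang–Qiu obtained a global error bound, in terms of a D-gap function, for the expected value formulation of a stochastic vector variational inequality with Lipschitz continuous, monotone data that are uniformly strongly monotone with positive probability. We prove this bound, with the same constant, by substituting one point into the definition of the D-gap function and completing a square. The natural residual and the two estimates for it in the usual proof are not needed. The bound holds on any set that contains the constraint set and on which the monotonicity assumptions hold. Outside such a set it can fail, but it holds with a larger constant. The same substitution gives the best possible constant when the assumptions hold on the whole space. Short proofs of the two accompanying sample average convergence theorems, based on a classical argument of Wald, are included.

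**Keywords:** Stochastic vector variational inequality; D-gap function; Error bound; Best constant; Sample average approximation

## 1 Introduction

Vector variational inequalities (VVI) go back to Giannessi [8] and express first-order optimality in problems with several objectives. When the data are random, one is led to the following model.

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $\xi$ be a random vector with values in $\Xi\subseteq\mathbb R^r$, and let $F_j:\mathbb R^n\times\Xi\to\mathbb R^n$ $(j=1,\dots,m)$ be measurable in $\xi$. The stochastic vector variational inequality (SVVI) asks for $x^*\in K$ such that, almost surely (a.s.),

$$\big((y-x^*)^\top F_1(x^*,\xi),\dots,(y-x^*)^\top F_m(x^*,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K.\tag{1}$$

Three familiar problems are covered:

(i) the VVI, when $\xi$ is constant;

(ii) the stochastic variational inequality, when $m=1$;

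(iii) the classical variational inequality (VI), when both conditions hold.

One point seldom satisfies (1) for almost all $\xi$, so the problem is replaced by a deterministic one. Gürkan–Özge–Robinson [9] used the expected value (EV) formulation, which averages the data. Chen–Fukushima [3] proposed to minimize an expected residual, and Zhao et al. [19] carried this idea over to (1). Dong–Tang–Qiu [4] treated both formulations with a D-gap function. They proved a global error bound for the first [4, Theorem 5], which we take as their main theorem, and convergence of sample average approximations for the second [4, Theorems 3 and 4].

The D-gap function, a difference of two regularized gap functions of Fukushima [7], is due to Peng [14] and Yamashita–Taji–Fukushima [18], who proved error bounds for the VI. Charitha–Dutta [2] gave one for the VVI. The simplest proof known to us that covers all parameters $0<\alpha<\beta$ is the one from [18], which is also followed in [4]. For a $\sigma$-strongly monotone, $L$-Lipschitz mapping $G$ with solution $x^*$, it has three steps:

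1. Identify the maximizer in the regularized gap function as $H_\beta(x)=\operatorname{Proj}_K(x-G(x)/\beta)$, and write down its optimality condition.
2. Deduce the estimate $\sigma\|x-x^*\|\le(L+\beta)\|x-H_\beta(x)\|$ for the natural residual, which goes back to Pang [13].
3. Show that the D-gap function is at least $\frac{\beta-\alpha}2\|x-H_\beta(x)\|^2$.

More recently, Li–Meng–Yang [10] treated nonmonotone problems by subdifferential calculus, and Alshahrani [1, Proposition 5.11] derived gap function bounds from a contraction estimate under a restriction on the parameter.

In this paper, the three steps are replaced by one comparison. Given any competitor $y$ in the maximum with parameter $\beta$, we use $(1-t)y+tx^*$, with a fixed $t$, as a competitor in the maximum with parameter $\alpha$.

This comparison has precedents. For a single regularized gap function at $x\in K$, testing at $x^*$ or on the segment from $x$ to $x^*$ is a familiar device; see Taji–Fukushima–Ibaraki [15] and Wu–Florian–Marcotte [17]. For the D-gap function, the choice $t=1$ gives a bound only when $\sigma>\alpha/2+L^2/(2\beta)$, and we recall bounds of that kind from [2, 5]. The attributions in this paragraph are from memory. We are not aware of an earlier use of the segment from $y$ to $x^*$ to compare the two maxima directly for all $\alpha<\beta$.

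Section 2 fixes the notation and assumptions. Section 3.1 contains the whole proof of the error bound. Sections 3.2 and 3.3 are complements on its range of validity and on the best constant. Section 4 proves the two convergence theorems, and Sect. 5 concludes.

## 2 Preliminaries

Fix $0<\alpha<\beta$, and let $\Lambda:=\{\lambda\in\mathbb R^m_+:\sum_j\lambda_j=1\}$. For $x,v\in\mathbb R^n$, put

$$D(x,v):=\max_{y\in K}\varphi_\alpha(y)-\max_{y\in K}\varphi_\beta(y),\qquad\varphi_\gamma(y):=v^\top(x-y)-\frac\gamma2\|x-y\|^2.\tag{2}$$

Since $\varphi_\alpha\ge\varphi_\beta$, we have $D\ge0$.

The EV formulation is problem (1) with each $F_j(x^*,\xi)$ replaced by $\mathbb E[F_j(x^*,\xi)]$. As in [4], all $F_j(x,\cdot)$ are taken to be integrable when this formulation is considered. Its solution set is denoted by $S$, and its D-gap function is

$$g_{\alpha\beta}(x,\lambda):=D\big(x,G_\lambda(x)\big),\qquad G_\lambda(x):=\sum_{j=1}^m\lambda_j\mathbb E[F_j(x,\xi)].$$

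Each result below names the assumptions that it needs from the following list.

**(a)** Each $F_j(\cdot,\xi)$ is a.s. continuously differentiable on $\mathbb R^n$.

**(b)** For some $\kappa$ with $\mathbb E[\kappa^2(\xi)]<\infty$, one has a.s. $\sum_j\|F_j(x,\xi)\|+\sum_j\|\nabla_xF_j(x,\xi)\|_{\mathcal F}\le\kappa(\xi)$ for all $x\in\mathbb R^n$, where $\|\cdot\|_{\mathcal F}$ is the Frobenius norm.

**(c)** Each $F_j(\cdot,\xi)$ is Lipschitz continuous on $\mathbb R^n$ with an integrable constant $L_j(\xi)$. We write $L:=\max_j\mathbb E[L_j(\xi)]$.

**(d)** A set $X$ with $K\subseteq X\subseteq\mathbb R^n$ is given. For each $j$ there are $\mu_j>0$ and $V_j\subseteq\Xi$ with $\mathbb P(V_j)>0$ such that a.s.

$$\big(F_j(x,\xi)-F_j(y,\xi)\big)^\top(x-y)\ge\mu_j\mathbf 1_{V_j}(\xi)\|x-y\|^2,\quad\forall x,y\in X.$$

We write $\mu:=\min_j\mu_j$, $\nu:=\min_j\mathbb P(V_j)$ and $\sigma:=\nu\mu$.

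Assumptions (a)–(c) are those of [4], except that $L_j$ is square integrable there. Assumption (d) says that $F_j$ is a.s. monotone on $X$ and uniformly strongly monotone on $X$ over $V_j$. For $X=K$, it is the monotonicity hypothesis of [4, Theorem 5].

We also need the standard properties of the projection.

**Lemma 1** ([6, 12]) *The mapping $\operatorname{Proj}_K$ is nonexpansive, and $(u-\operatorname{Proj}_Ku)^\top(y-\operatorname{Proj}_Ku)\le0$ for all $u\in\mathbb R^n$ and $y\in K$. The function $\frac12\operatorname{dist}^2(\cdot,K)$ is differentiable, with gradient $u-\operatorname{Proj}_Ku$ at $u$.*

## 3 Global error bound for the EV formulation

### 3.1 Proof of the error bound

We first average the hypotheses and produce a solution. This preparation is also needed in the usual proof. The averaging is as in [4], and the fixed-point argument is classical [11].

**Lemma 2** *Suppose that* (c) *and* (d) *hold. Let $\lambda\in\Lambda$ and $G:=G_\lambda$. Then $G$ is $L$-Lipschitz on $\mathbb R^n$ and*

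$$\big(G(x)-G(y)\big)^\top(x-y)\ge\sigma\|x-y\|^2,\quad\forall x,y\in X.\tag{3}$$

*Moreover, there is $x^*\in S$ such that*

$$G(x^*)^\top(y-x^*)\ge0,\quad\forall y\in K.\tag{4}$$

*Proof* The first two claims follow by taking expectations in (c) and (d) and summing with the weights $\lambda_j$. Hence $T(u):=\operatorname{Proj}_K(u-\tau G(u))$, with $\tau>0$, satisfies

$$\|T(u)-T(u')\|^2\le(1-2\tau\sigma+\tau^2L^2)\|u-u'\|^2,\quad\forall u,u'\in K.$$

For small $\tau$, it is a contraction of $K$, and its fixed point $x^*$ satisfies (4) by Lemma 1. By (4), the numbers $(y-x^*)^\top\mathbb E[F_j(x^*,\xi)]$ have a nonnegative weighted mean for each $y\in K$, so they are not all negative. Thus $x^*\in S$. □

**Theorem 1** *Suppose that* (c) *and* (d) *hold. Then, for all $x\in X$ and $\lambda\in\Lambda$,*

$$\operatorname{dist}(x,S)\le\frac{L+\beta}{\nu\mu}\sqrt{\frac2{\beta-\alpha}}\sqrt{g_{\alpha\beta}(x,\lambda)}.\tag{5}$$

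*Proof* Take $G$ and $x^*$ from Lemma 2, and let $v=G(x)$ in (2). We may assume that $d:=\|x-x^*\|>0$. Then $\sigma\le L$ by Lemma 2, so

$$t:=\frac{\sigma(\beta-\alpha)}{(L+\beta)^2}\in(0,1).$$

Let $y\in K$ be arbitrary. By (4), (3) and the Lipschitz property,

$$G(x)^\top(y-x^*)\ge\big(G(x)-G(x^*)\big)^\top\big((x-x^*)-(x-y)\big)\ge\sigma d^2-Ld\|x-y\|.\tag{6}$$

Put $z:=(1-t)y+tx^*\in K$ and $s:=\|x-y\|+td$. Both $\|x-y\|$ and $\|x-z\|$ are at most $s$, and therefore

$$\begin{aligned}\varphi_\alpha(z)-\varphi_\beta(y)&=t\,G(x)^\top(y-x^*)+\frac\beta2(s-td)^2-\frac\alpha2\|x-z\|^2\\&\ge t\sigma d^2-(L+\beta)tds+\frac{\beta-\alpha}2s^2\\&=\frac{\beta-\alpha}2\left[\Big(s-\frac{\sigma d}{L+\beta}\Big)^2+\Big(\frac{\sigma d}{L+\beta}\Big)^2\right].\end{aligned}$$

Since $y$ is arbitrary, $g_{\alpha\beta}(x,\lambda)\ge\frac{\beta-\alpha}2\big(\frac{\sigma d}{L+\beta}\big)^2$. As $\operatorname{dist}(x,S)\le d$, this proves (5). □

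*Remark 1* Once $x^*$ is available, the proof uses no projection, no maximizer of $\varphi_\alpha$ or $\varphi_\beta$, and no optimality condition for such a maximizer. The only property of $K$ in the comparison is that it contains the segments joining its points to $x^*$.

### 3.2 Range of validity

*Remark 2* In [4, Theorem 5], inequality (5) is stated under (a), (b), (c) and monotonicity on $K$, with no range specified for $x$. The proof there takes $x\in K$ at one place and invokes monotonicity on $\mathbb R^n$ at another. Theorem 1 covers both readings, with $X=K$ and $X=\mathbb R^n$, and needs neither (a) nor (b).

The remaining reading, with monotonicity only on $K$ and arbitrary $x\in\mathbb R^n$, is false. Take $n=m=1$, $F_1(x,\xi)=\sin x$, $K=[0,\pi/6]$ and $0<\alpha<\beta=1/50$. Then (a)–(d) hold with $X=K$, $L=\nu=1$ and $\mu=\sqrt3/2$, and $S=\{0\}$. At $x=\pi$ we have $g_{\alpha\beta}=\frac{\beta-\alpha}2(5\pi/6)^2$. The right-hand side of (5) is therefore $1.7\pi/\sqrt3$, which is less than $\pi=\operatorname{dist}(x,S)$.

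In that reading, only the constant has to change.

**Corollary 1** *Suppose that* (c) *and* (d) *hold with $X=K$. Then* (5), *with $L$ replaced by $2(L+\sigma)$, holds for all $x\in\mathbb R^n$ and $\lambda\in\Lambda$.*

*Proof* Keep $G$, $x^*$ and $d$ as above. Let $y\in K$, $\rho:=\|x-y\|$ and $p:=\operatorname{Proj}_Kx$. Then $\|x-p\|\le\rho$, $\|y-p\|\le\rho$ and $d^2-2d\rho\le\|p-x^*\|^2\le d^2$. By (4) and (3),

$$\begin{aligned}G(x)^\top(y-x^*)&\ge\big(G(p)-G(x^*)\big)^\top(p-x^*)+\big(G(x)-G(p)\big)^\top(p-x^*)\\&\qquad+\big(G(x)-G(x^*)\big)^\top(y-p)\\&\ge\sigma d^2-2(L+\sigma)d\rho.\end{aligned}$$

This is (6) with $2(L+\sigma)$ in place of $L$. Since $\sigma\le2(L+\sigma)$, the rest of the proof of Theorem 1 applies with the same replacement. □

### 3.3 The best constant

The substitution in Theorem 1 loses nothing in the worst case if the square is completed exactly and $t$ is optimized. Define

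$$c_*:=\max_{0\le t\le1}\psi(t),\qquad\psi(t):=\frac{2\sigma t(\beta-\alpha+\alpha t)-(L^2+\alpha\beta)t^2}{2\big(\beta-\alpha(1-t)^2\big)}.$$

**Theorem 2** (i) *Under* (c) *and* (d), *one has $g_{\alpha\beta}(x,\lambda)\ge c_*\operatorname{dist}^2(x,S)$ for all $x\in X$ and $\lambda\in\Lambda$.*

(ii) *For any $0<\sigma\le L$ and $0<\alpha<\beta$, there is a deterministic problem with these constants, $m=1$ and $X=\mathbb R^2$, for which equality holds at some $x\notin S$.*

*Proof* (i) Take $G$ and $x^*$ from Lemma 2. For $y\in K$ and $t\in[0,1]$, put $e:=x-x^*$, $w:=G(x)-G(x^*)$ and $h:=x-y$. By (4),

$$\varphi_\alpha\big((1-t)y+tx^*\big)-\varphi_\beta(y)\ge Q(h,t):=tw^\top(e-h)+\frac\beta2\|h\|^2-\frac\alpha2\|(1-t)h+te\|^2,\tag{7}$$

with equality if $G(x^*)=0$. Let $\delta_t:=\beta-\alpha(1-t)^2>0$. The quadratic $Q(\cdot,t)$ is minimized at $h_t:=t\big(w+\alpha(1-t)e\big)/\delta_t$, and

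$$Q(h_t,t)=\frac{2t(\beta-\alpha+\alpha t)\,w^\top e-t^2\big(\|w\|^2+\alpha\beta\|e\|^2\big)}{2\delta_t}\ge\psi(t)\|e\|^2.\tag{8}$$

Since $y$ and $t$ are arbitrary, (i) follows.

(ii) Let $G(u):=\sigma u+\sqrt{L^2-\sigma^2}\,Ju$, where $J$ is the rotation of $\mathbb R^2$ by $\pi/2$. Take $x^*=0$ and a unit vector $x$. Then $w^\top e=\sigma$ and $\|w\|=L$, so (8) reads $Q(h_t,t)=\psi(t)$. As $\nabla_hQ(h_t,t)=0$, the chain rule gives $\psi'(t)=(\partial_tQ)(h_t,t)$.

Let $t_*$ maximize $\psi$ on $[0,1]$, and put $h_*:=h_{t_*}$. Since $Q(h_*,\cdot)$ is concave,

$$Q(h_*,t)\le\psi(t_*)+\psi'(t_*)(t-t_*)\le c_*,\quad\forall t\in[0,1].$$

Now let $K$ be the segment from $0$ to $y_*:=x-h_*$. Then $S=\{0\}$, because $G(0)=0$ and $G(u)^\top(0-u)<0$ for $u\ne0$. By the equality case of (7),

$$g_{\alpha\beta}(x,1)\le\max_{0\le t\le1}\varphi_\alpha\big((1-t)y_*\big)-\varphi_\beta(y_*)=\max_{0\le t\le1}Q(h_*,t)\le c_*.$$

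Together with (i), this gives equality. □

*Remark 3* As $\beta\to\infty$ with the other constants fixed, the coefficient $\sigma^2(\beta-\alpha)/(2(L+\beta)^2)$ corresponding to (5) tends to zero. In contrast, $\psi(t)\to\sigma t-\alpha t^2/2$, so $c_*$ stays bounded away from zero.

## 4 Convergence analysis

In this section, we prove [4, Theorems 3 and 4]. The method is Wald's consistency argument [16], and we claim no novelty for it.

Write $u=(x,\lambda)$ and $U:=\mathbb R^n\times\Lambda$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. Put $g(u,\xi):=D\big(x,\sum_j\lambda_jF_j(x,\xi)\big)$, which makes sense for all $u\in\mathbb R^{n+m}$. The expected residual problem and its sample average approximation are to minimize over $U$, respectively,

$$\theta(u):=\mathbb E[g(u,\xi)]\qquad\text{and}\qquad\theta_N(u):=\frac1N\sum_{i=1}^Ng(u,\xi_i).$$

**Lemma 3** *The function $D$ is continuously differentiable. Under* (a) *and* (b), *$g(\cdot,\xi)$ is a.s. continuously differentiable, $g$ and $\nabla_ug$ are dominated on each bounded set by an integrable function of $\xi$, and $\nabla\theta(u)=\mathbb E[\nabla_ug(u,\xi)]$.*

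*Proof* Completing the square in (2) gives

$$\max_{y\in K}\varphi_\gamma(y)=\frac{\|v\|^2}{2\gamma}-\frac\gamma2\operatorname{dist}^2(x-v/\gamma,K).$$

By Lemma 1, $D$ has a Lipschitz gradient. Hence $\nabla D$ grows at most linearly and $D$ at most quadratically. For $u$ in a bounded set, (b) bounds $\sum_j\lambda_jF_j(x,\xi)$ and its derivative in $u$ by a constant multiple of $\kappa(\xi)$. By the chain rule, $|g|+\|\nabla_ug\|\le C(1+\kappa(\xi))^2$ on that set. Dominated convergence now permits differentiation under the expectation. □

**Lemma 4** *Let $f:U\times\Xi\to\mathbb R$ be a.s. continuous in $u$ and integrable in $\xi$ for each $u$. Suppose that on each bounded subset of $U$ it is bounded below by an integrable function of $\xi$. Then, with probability one, for all sequences $N_k\to\infty$ and $u^k\to u$ in $U$,*

$$\liminf_{k\to\infty}\frac1{N_k}\sum_{i=1}^{N_k}f(u^k,\xi_i)\ge\mathbb E[f(u,\xi)].\tag{9}$$

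*Proof* For each open ball $B$ with rational center and radius that meets $U$, put $f_B(\xi):=\inf_{u'\in B\cap U}f(u',\xi)$. The infimum can a.s. be taken over a countable dense subset, so $f_B$ is measurable, and it is integrable by hypothesis. With probability one, the strong law of large numbers holds for all these countably many functions.

On that event, the left-hand side of (9) is at least $\mathbb E[f_B(\xi)]$ whenever $u\in B$, since $u^k\in B$ for large $k$. Letting $B$ shrink to $u$, we obtain (9) by dominated convergence. □

### 4.1 Limits of global optimal solutions

**Theorem 3** *Suppose that each $F_j(\cdot,\xi)$ is a.s. continuous and that $\theta$ is finite on $U$, as is the case under* (a) *and* (b). *Let $u^N$ minimize $\theta_N$ over $U$ for each $N$. Then, with probability one, every accumulation point of $\{u^N\}$ minimizes $\theta$ over $U$.*

*Proof* Choose deterministic points $a^l\in U$ with $\theta(a^l)\to\inf_U\theta$. With probability one, $\theta_N(a^l)\to\theta(a^l)$ for every $l$, and (9) holds for $f=g\ge0$. On this event, if $u^{N_k}\to u^*$, then $u^*\in U$ and

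$$\theta(u^*)\le\liminf_{k\to\infty}\theta_{N_k}(u^{N_k})\le\lim_{k\to\infty}\theta_{N_k}(a^l)=\theta(a^l).$$

Letting $l\to\infty$ finishes the proof. □

### 4.2 Limits of stationary points

**Theorem 4** *Suppose that* (a) *and* (b) *hold, and let $u^N\in U$ satisfy $\nabla\theta_N(u^N)=0$ for each $N$. Then, with probability one, every accumulation point $u^*$ of $\{u^N\}$ satisfies $\nabla\theta(u^*)=0$.*

*Proof* By Lemma 3, we may apply Lemma 4 to each component of $\nabla_ug$ and to its negative. Thus, with probability one, $u^{N_k}\to u^*$ implies

$$0=\nabla\theta_{N_k}(u^{N_k})\to\mathbb E[\nabla_ug(u^*,\xi)]=\nabla\theta(u^*).\qquad\square$$

## 5 Concluding remarks

The error bound of [4] follows from the definition of the D-gap function by moving each point of $K$ a fixed fraction of the way toward a solution. The usual proof is also elementary. The simplification is that the auxiliary point $H_\beta(x)$, its optimality condition and both residual estimates disappear, with no restriction on $\alpha<\beta$ and no loss in the constant.

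Two questions about constants are not settled here:

(i) whether $c_*$ can be improved when $x$ is restricted to $K$, since the point in Theorem 2(ii) need not be feasible;

(ii) what the best constant is in Corollary 1, which we have not tried to optimize.

## References

1. Alshahrani, M.: A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems. arXiv:2606.22869 (2026)
2. Charitha, C., Dutta, J.: Regularized gap functions and error bounds for vector variational inequalities. Pac. J. Optim. **6**, 497–510 (2010)
3. Chen, X.J., Fukushima, M.: Expected residual minimization method for stochastic linear complementarity problems. Math. Oper. Res. **30**, 1022–1038 (2005)
4. Dong, D.D., Tang, G.J., Qiu, H.M.: On the unconstrained optimization reformulations for a class of stochastic vector variational inequality problems. J. Inequal. Appl. **2023**, 97 (2023)
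5. Dutta, J.: Gap functions and error bounds for variational and generalized variational inequalities. Vietnam J. Math. **40**, 231–253 (2012)
6. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
7. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
8. Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Variational Inequalities and Complementarity Problems, pp. 151–186. Wiley, New York (1980)
9. Gürkan, G., Özge, A.Y., Robinson, S.M.: Sample-path solution of stochastic variational inequalities. Math. Program. **84**, 313–333 (1999)
10. Li, M.H., Meng, K.W., Yang, X.Q.: Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. J. Glob. Optim. (2025). doi:10.1007/s10898-025-01558-6
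11. Lions, J.L., Stampacchia, G.: Variational inequalities. Commun. Pure Appl. Math. **20**, 493–519 (1967)
12. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273–299 (1965)
13. Pang, J.S.: A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res. **12**, 474–484 (1987)
14. Peng, J.M.: Equivalence of variational inequality problems to unconstrained minimization. Math. Program. **78**, 347–355 (1997)
15. Taji, K., Fukushima, M., Ibaraki, T.: A globally convergent Newton method for solving strongly monotone variational inequalities. Math. Program. **58**, 369–383 (1993)
16. Wald, A.: Note on the consistency of the maximum likelihood estimate. Ann. Math. Stat. **20**, 595–601 (1949)
17. Wu, J.H., Florian, M., Marcotte, P.: A general descent framework for the monotone variational inequality problem. Math. Program. **61**, 281–300 (1993)
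18. Yamashita, N., Taji, K., Fukushima, M.: Unconstrained optimization reformulations of variational inequality problems. J. Optim. Theory Appl. **92**, 439–456 (1997)
19. Zhao, Y., Zhang, J., Yang, X.M., Lin, G.H.: Expected residual minimization formulation for a class of stochastic vector variational inequalities. J. Optim. Theory Appl. **175**, 545–566 (2017)
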